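# A Three-Point Convexity Proof of Sub-Exponential Propagation for Linear Systems under Multiplicative Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the sub-exponential propagation theorem of Moussa, Ito, and Ishii for discrete-time linear systems. In its setting, the state, the random system matrix, and the additive noise are independent. The last two satisfy sub-Gaussian assumptions, and the domain of the moment-generating-function bound is updated for the worst-case matrix. We give a shorter proof with the same hypotheses and constants. After the state is averaged out, the remaining exponent is a convex combination of three numbers. One pointwise use of convexity then replaces both the Cauchy–Schwarz splitting and the separate exponential-moment estimate for a random quadratic form. The proof uses no auxiliary lemma. We also show that, with the other terms unchanged, the coefficient $(\mathrm e^r-1)/r$ in the theorem cannot be divided by $\mathrm e$ for any $r\ge2$.

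## I. Introduction

Bounds on the moment-generating function (MGF) of the state yield probabilistic reachable sets even when the state distribution is unknown. Ao *et al.* [1] introduced sub-Gaussian matrix variance proxies for this purpose and propagated them through deterministic linear maps and additive noise. Liu *et al.* [2] treated nonlinear dynamics with additive noise by averaging the MGF over directions.

Under multiplicative uncertainty, the conditional variance proxy is itself random. Exact recursions remain available for the covariance, as shown for example by Moussa *et al.* [3], while Adu *et al.* [4] controlled a state-dependent noise gain by a stopping time. The closest work to ours is that of Moussa, Ito, and Ishii [5]. Their main theorem propagates the *expected* matrix proxy, up to an explicit factor, when the MGF bound is restricted to an ellipsoid. Their proof is the only one we know of. It separates two dependent terms by the Cauchy–Schwarz inequality, estimates an exponential moment of each, and recombines the square roots.

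In this note, we prove that theorem in full without this separation. The argument rests on the identity

$$
u+\frac{tr}{2}=\frac12\cdot 2u+\frac t2\cdot r+\frac{1-t}{2}\cdot 0, \tag{1}
$$

whose right-hand side is a convex combination when $t\in[0,1]$. The random quadratic form enters only through the weight $t$, so only its mean is needed.

The initial conditioning step is taken from [5], and the additive noise is handled as in [1]. The use of convexity is classical. Hoeffding [6] applied it both to interpolate a bounded variable between its endpoints and to treat averages of dependent variables. Our contribution is to observe that (1) does both at once and gives exactly the constants of [5].

Section II gives the setting, and Section III contains the theorem and its complete proof. Section IV, which the proof does not use, examines the constants. Section V concludes.

*Notation:* The symbols $\succeq$ and $\succ$ refer to the semidefinite order, and $\lambda_{\max}$ is the largest eigenvalue. We write $\|x\|_S^2:=x^\top Sx$ for $S\succeq0$, and $\operatorname{cov}$ for the covariance matrix. We set $\rho(s):=(\mathrm e^s-1)/s$ for $s>0$ and $\rho(0):=1$, so that $\mathrm e^s-1=s\rho(s)$ for all $s\ge0$.

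## II. Preliminaries and Problem Formulation

The model and all assumptions are those of [5]. The state $x_k\in\mathbb R^n$ evolves according to

$$
x_{k+1}=A(\xi_k)x_k+w_k,\qquad k\in\mathbb N, \tag{2}
$$

with random vectors $\xi_k\in\mathbb R^p$ and $w_k\in\mathbb R^n$ and a measurable map $A:\mathbb R^p\to\mathbb R^{n\times n}$.

**Assumption 1.** *Each $\xi_k$ lies almost surely in a compact set $\Xi_k\subset\mathbb R^p$.*

### A. Matrix-parameterized MGF bounds

**Definition 1** ([1], [5]). *Let $\mu\in\mathbb R^n$ and $\Sigma,S\succeq0$. We call a random vector $X$ sub-exponential, and write $X\sim\mathcal{SE}(\mu,\Sigma,S)$, if*

$$
\mathbb E\big[\mathrm e^{\lambda^\top(X-\mu)}\big]\le\exp\!\big(\tfrac12\|\lambda\|_\Sigma^2\big) \tag{3}
$$

*whenever $\|\lambda\|_S\le1$. We call it sub-Gaussian, and write $X\sim\mathcal{SG}(\mu,\Sigma)$, if it has mean $\mu$ and (3) holds for every $\lambda\in\mathbb R^n$.*

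### B. Uncertainty, noise, and independence

**Assumption 2.** *For each $k$, the mean $\bar A_k:=\mathbb E[A(\xi_k)]$ exists, and some $a_k>0$ satisfies*

$$
A(\xi_k)v\sim\mathcal{SG}\big(\bar A_kv,\;a_k\operatorname{cov}(A(\xi_k)v)\big),\qquad\forall v\in\mathbb R^n.
$$

**Assumption 3.** *There is $\Sigma_w\succeq0$ such that $w_k\sim\mathcal{SG}(0,\Sigma_w)$ for each $k$.*

**Assumption 4.** *At each time $k$, the state $x_k$, the parameter $\xi_k$, and the noise $w_k$ are mutually independent.*

Assumptions 1–4 are numbered 1, 2, 4, and 5 in [5].

### C. Problem statement

Given sub-exponential parameters for $x_k$, we seek such parameters for $x_{k+1}$. The new proxy should involve the expectation of $A(\xi_k)\Sigma_kA(\xi_k)^\top$ in place of a worst-case bound on this matrix.

## III. Sub-Exponential Propagation

The following statement is [5, Theorem 1].

**Theorem 1** (Sub-exponential propagation). *Fix $k\in\mathbb N$. Under Assumptions 1–4, suppose that $x_k\sim\mathcal{SE}(\mu_k,\Sigma_k,S_k)$ and that $S_k,S_{k+1}\succ0$ satisfy*

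$$
S_{k+1}\succeq A(\xi)S_kA(\xi)^\top,\qquad\forall\xi\in\Xi_k. \tag{4}
$$

*Put $r_k:=\lambda_{\max}(S_k^{-1/2}\Sigma_kS_k^{-1/2})$ and $\rho_k:=\rho(r_k)$. Then $x_{k+1}\sim\mathcal{SE}(\mu_{k+1},\Sigma_{k+1},S_{k+1})$, with $\mu_{k+1}=\bar A_k\mu_k$ and*

$$
\Sigma_{k+1}=\rho_k\,\mathbb E\big[A(\xi_k)\Sigma_kA(\xi_k)^\top\big]+2a_k\operatorname{cov}(A(\xi_k)\mu_k)+\Sigma_w. \tag{5}
$$

*Proof.* Fix $\lambda$ with $\|\lambda\|_{S_{k+1}}\le1$. Write $A:=A(\xi_k)$ and $r:=r_k$, and set

$$
z:=A^\top\lambda,\qquad c:=a_k\lambda^\top\operatorname{cov}(A\mu_k)\lambda,\qquad u:=\lambda^\top(A-\bar A_k)\mu_k-c.
$$

Assumption 2, with $v=\mu_k$ and MGF argument $2\lambda$, says that $\mathbb E[\mathrm e^{2u}]\le1$. By (4), $\|z\|_{S_k}\le1$ almost surely. Since $\Sigma_k\preceq rS_k$, we may write $\|z\|_{\Sigma_k}^2=tr$ with a random $t\in[0,1]$, taking $t=0$ if $r=0$. Then

$$
\begin{aligned}
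\mathbb E\big[\mathrm e^{u+z^\top(x_k-\mu_k)}\big]
&\le\mathbb E\big[\mathrm e^{u+tr/2}\big]\\
&\le\mathbb E\Big[\tfrac12\,\mathrm e^{2u}+\tfrac t2\,\mathrm e^{r}+\tfrac{1-t}{2}\Big]\\
&\le1+\tfrac12\rho_k\,\mathbb E\big[\|z\|_{\Sigma_k}^2\big].
\end{aligned} \tag{6}
$$

The first line is (3) for $x_k$, applied conditionally on the independent vector $\xi_k$. The second is convexity of the exponential applied to (1). The third uses $\mathbb E[\mathrm e^{2u}]\le1$ and $t(\mathrm e^r-1)=\rho_k\,tr$.

By (2),

$$
\lambda^\top(x_{k+1}-\mu_{k+1})=u+z^\top(x_k-\mu_k)+c+\lambda^\top w_k.
$$

Hence (6), Assumptions 3 and 4, and $1+s\le\mathrm e^s$ give

$$
\mathbb E\big[\mathrm e^{\lambda^\top(x_{k+1}-\mu_{k+1})}\big]
\le\exp\!\Big(\tfrac12\rho_k\,\mathbb E\big[\|z\|_{\Sigma_k}^2\big]+c+\tfrac12\|\lambda\|_{\Sigma_w}^2\Big)
=\exp\!\big(\tfrac12\|\lambda\|_{\Sigma_{k+1}}^2\big).\qquad\blacksquare
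$$

Both constants in (5) can be read from (1). The point $2u$ produces the factor $2$, and the points $r$ and $0$ produce $\rho_k=(\mathrm e^r-\mathrm e^0)/r$.

**Remark 1** (Comparison with [5]). The proof in [5] is already elementary, and it also starts from the first line of (6). It then uses the Cauchy–Schwarz inequality to deal with the dependence between the two terms in the exponent. This creates a second problem, namely to bound $\mathbb E[\exp(\|z\|_{\Sigma_k}^2)]$, which is solved with a chord inequality.

The second line of (6) replaces both stages. It is a deterministic inequality, combining the arithmetic–geometric mean and chord bounds in a single use of convexity. Its right-hand side is a function of $u$ *plus* an affine function of $t$. Linearity of expectation therefore suffices, whatever the joint law of $(u,t)$, and no exponential moment of the quadratic form has to be estimated separately. $\blacklozenge$

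## IV. The Propagation Constants

We first vary the weights in (1). We then show by an example that the exponential growth of $\rho_k$ in (5) is not an artifact of either proof.

### A. Unequal weights

**Proposition 1** (Weighted propagation). *Under the hypotheses of Theorem 1, its conclusion holds for every $\theta\in(0,1)$ with (5) replaced by*

$$
\Sigma_{k+1}=\rho\Big(\frac{r_k}{2\theta}\Big)\,\mathbb E\big[A(\xi_k)\Sigma_kA(\xi_k)^\top\big]+\frac{a_k}{1-\theta}\operatorname{cov}(A(\xi_k)\mu_k)+\Sigma_w.
$$

*Proof.* In the proof of Theorem 1, divide $c$ by $2(1-\theta)$ and define $u$ with this new value. Assumption 2 with argument $\lambda/(1-\theta)$ gives $\mathbb E[\mathrm e^{u/(1-\theta)}]\le1$. Replace (1) by the convex combination

$$
u+\frac{tr}{2}=(1-\theta)\cdot\frac{u}{1-\theta}+\theta t\cdot\frac{r}{2\theta}+\theta(1-t)\cdot0.
$$

The last line of (6) becomes

$$
1+\theta\big(\mathrm e^{r/(2\theta)}-1\big)\mathbb E[t]=1+\tfrac12\,\rho\Big(\frac r{2\theta}\Big)\,\mathbb E\big[\|z\|_{\Sigma_k}^2\big],
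$$

and the final step is unchanged. $\blacksquare$

Theorem 1 is the case $\theta=1/2$. For $0<r_k<1$, one may take $\theta=\sqrt{r_k}$, and then both $\rho(r_k/(2\theta))$ and $1/(1-\theta)$ tend to $1$ as $r_k\to0$. The same family of bounds could also be obtained by using Hölder's inequality in the argument of [5].

### B. A scalar illustration

The example uses the Kearns–Saul inequality [7], proved in [8, Theorem 4]. It states that, if $\xi$ is Bernoulli with mean $q\in(0,1/2)$ and $L:=\log((1-q)/q)$, then

$$
\mathbb E\big[\mathrm e^{s(\xi-q)}\big]\le\exp\!\Big(\frac{1-2q}{4L}\,s^2\Big),\qquad\forall s\in\mathbb R. \tag{7}
$$

**Proposition 2** (Lower bound on the coefficient). *For every $r\ge2$, there is a scalar system that satisfies the hypotheses of Theorem 1 with $r_k=r$ and has the following property. If the conclusion holds with a number $\kappa$ in place of $\rho_k$, and with all other parameters unchanged, then*

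$$
\kappa\ge\frac{\mathrm e^{r-1}}{r}>\frac{\rho_k}{\mathrm e}.
$$

*Proof.* Let $q:=\mathrm e^{1-r}<1/2$ and $L:=\log((1-q)/q)$. Take $A(\xi)=\xi$, where $\xi_k$ is Bernoulli with mean $q$ and $\Xi_k=\{0,1\}$. Let $x_k$ be an independent Gaussian variable with mean $\mu_k=L$ and variance $\Sigma_k=r$. Take $w_k=0$, $\Sigma_w=0$, and $S_k=S_{k+1}=1$. Then (4) holds and $r_k=r$. By (7), Assumption 2 holds with $a_kq(1-q)=(1-2q)/(2L)$.

The proposed proxy is $\kappa qr+(1-2q)L$, whereas the centered MGF at $\lambda=1$ equals

$$
\mathbb E\big[\mathrm e^{\xi_kx_k-qL}\big]=\mathrm e^{-qL}\big(1-q+q\,\mathrm e^{L+r/2}\big)=\mathrm e^{-qL}(1-q)\big(1+\mathrm e^{r/2}\big).
$$

With $\varepsilon:=\mathrm e^{-r/2}$, condition (3) at $\lambda=1$ therefore requires

$$
\kappa qr\ge\log\!\Big(q(1-q)\big(1+\mathrm e^{r/2}\big)^2\Big)=1+\log\!\big((1-q)(1+\varepsilon)^2\big).
$$

Since $q\le\varepsilon<1/2$, we have $(1-q)(1+\varepsilon)^2\ge1+\varepsilon(1-\varepsilon-\varepsilon^2)\ge1$. Thus $\kappa\ge1/(qr)=\mathrm e^{r-1}/r$. $\blacksquare$

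## V. Conclusion

We proved the sub-exponential propagation theorem of [5], with its original hypotheses and constants, from a single three-point convex combination. Changing the weights trades the two constants against each other. When the other terms are kept fixed and $r_k\ge2$, the coefficient $\rho_k$ is within a factor $\mathrm e$ of the best coefficient depending only on $r_k$. We have not determined that best coefficient exactly.
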